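# Volatility Estimation at the Critical Variation Exponent: Exact Minimax Risk and the Limits of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional Brownian motion with known Hurst index $H$ and unknown scale $\sigma$ is sampled at $n$ regular times after a signal has been added to it. The signal is deterministic or independent of the noise, its $p$-variation over all partitions is at most $M$, and $\sigma^2$ lies in a fixed compact subinterval of $(0,\infty)$. González Cázares and Jaramillo Gil showed that order-statistic estimators recover $\sigma$ when $p<1/H$. We prove that at $p=1/H$ the minimax absolute error for $\sigma^2$ is asymptotic to $M^2/(4\log\log n)$. The constant remains optimal when the signal is held fixed as $n$ grows. For Brownian noise, no function of the sorted increments is uniformly consistent at this exponent, and estimators that keep the time order only within blocks of length $m\to\infty$ have optimal risk asymptotic to $M^2/(4\log\log m)$. For every $H$, we also find the minimax rate for $1\le p<1/H$, including its logarithmic factor.

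## 1. Introduction

How rough can an additive signal be before the scale of the noise is lost? We study this question in the model
$$\mathcal X_t=f(t)+\sigma B_t,\qquad t=0,\tfrac1n,\dots,1,$$
where $B$ is a standard fractional Brownian motion with known index $H\in(0,1)$, and $f:[0,1]\to\mathbb R$ is an unknown signal with $f(0)=0$. The parameter $\theta=\sigma^2$ belongs to $\Theta=[\theta_0,\theta_1]$, where $0<\theta_0<\theta_1<\infty$. The data are equivalent to the vector $\mathbf X$ of rescaled increments
$$X_k=n^H(\mathcal X_{k/n}-\mathcal X_{(k-1)/n})=y_k+\sqrt\theta\,Z_k,\qquad 1\le k\le n,$$
where $(Z_k)$ is a standard fractional Gaussian noise.

For $p\ge1$, let
$$v_p(f)=\sup\Big(\sum_i|f(t_i)-f(t_{i-1})|^p\Big)^{1/p},$$
the supremum running over all finite partitions of $[0,1]$. Write $\mathcal F_p(M)=\{f:v_p(f)\le M\}$. Our object is the minimax risk
$$R_n(p,M)=\inf_{\widehat\theta}\ \sup_{\theta\in\Theta,\ f\in\mathcal F_p(M)}\mathbb E_{\theta,f}|\widehat\theta-\theta| .$$
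Estimators may use auxiliary randomness. By conditioning, random signals with values in $\mathcal F_p(M)$ that are independent of $B$ lead to the same risk.

### Scale estimation below the critical exponent

González Cázares and Jaramillo Gil [8] estimate $\sigma$ by matching the sorted increments with a reference profile. They assume that the $p$-th power sums of the signal increments along uniform partitions stay bounded for some $1\le p<1/H$. Their weighted median then has error $O_{\mathbb P}(n^{-\min\{1/p-H,\,1-H,\,1/2\}})$ [8, Cor. 5.1]. They allow any dependence between signal and noise, and in that generality the term $n^{H-1/p}$ cannot be improved uniformly (Remark 5.2). Their simulations of convergence rates use independent signals and show faster decay. This raises two questions for independent signals: what the best rate is, and whether $p<1/H$ is needed.

The closest minimax result is due to Jacod and Reiss [9]. For Brownian motion plus Lévy jumps of activity $r<2$, they obtain the rate $n^{-1/2}+(n\log n)^{r/2-1}$. Related results concern Lévy perturbations [2], power variations of fractional processes [6], and noise levels in sparse sequence models [5, 11]. In the high-frequency results just mentioned, a typical signal increment is negligible compared with a noise increment. At $p=1/H$ this fails, since all the $y_k$ can be of order one.

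### Variation at the critical exponent

The $1/H$-variation of $B$ is infinite, but only by an iterated logarithm, as shown by Taylor [16] and by Kawada and Kôno [10]. For sampled Brownian motion, the squared $2$-variation is asymptotic to $2\log\log n$, by Qian [15] for the order and Lewko and Lewko [12] for the constant. For $H=1/2$, one may therefore estimate $\sigma$ by normalizing the $2$-variation of the data. The triangle inequality bounds the effect of the signal on that estimator by $M/\sqrt{2\log\log n}$.

Taking all partitions in the definition of $v_p$ is essential at this exponent. If $B'$ is an independent copy of $B$, the signal $\sqrt\delta B'$ changes $\theta$ into $\theta+\delta$. Yet its $1/H$-th power sums along uniform partitions have mean $\delta^{1/(2H)}\mathbb E|B_1|^{1/H}$ for every $n$.

### Main contribution

We show that the optimal error at the critical exponent has the order of the square of the preceding bound, and we identify its constant. For every $H\in(0,1)$ and fixed $M>0$,
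$$R_n(1/H,M)\sim\frac{M^2}{4\log\log n}.$$
The estimator performs a joint deconvolution of increments over almost $\log n$ time scales.

Its use of the time order cannot be avoided when $H=1/2$. In that case we construct signals that defeat every function of the sorted increments, and we compute the exact cost of keeping the order only within long blocks. For general $H$, the estimators of [8] also fail to be uniformly consistent at $p=1/H$.

Finally, we determine the order of $R_n(p,M)$ for every other $p\ge1$. Below $1/H$, the exponent $1/p-H$ in the signal term of [8] is multiplied by $\min\{p,2\}$, with a further logarithmic gain when $p<2$. Above $1/H$, the risk does not tend to zero.

### Organization of the paper

Section 2 constructs the estimator and Section 3 proves its optimality. Section 4 treats order statistics, and Section 5 treats the non-critical exponents. Four auxiliary lemmas are proved in Appendix A.

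Throughout, $I_nf$ is the piecewise linear interpolation of $f$ on the grid $\{k/n\}$, and $L_n=\log\log(n\vee16)$. The letter $C$ denotes constants that depend only on $H$, $p$ and $\Theta$, and in Section 5 also on $M$.

## 2. A multiscale estimator

### 2.1. Heuristic considerations

This subsection is only motivation. Suppose $v_{1/H}(f)\le M$ and $\lambda>M$. Then a positive proportion of times $t$ satisfy $|f(t+u)-f(t)|\le\lambda u^H$ for all lags $u$ at once.

Now add an independent copy of $\sqrt\delta B$ to $f$. At each of about $\log n$ well separated lags, this inequality then fails with probability at least of the rough order $e^{-\lambda^2/(2\delta)}$. Hence such times disappear once $\delta$ exceeds $\lambda^2/(2\log\log n)$.

We can therefore remove noise of variance $s$ from the data by deconvolution, and increase $s$ until these times reappear. Locating a noise variance through deconvolution goes back to Matias [13] and Butucea and Matias [4], who treat i.i.d. observations. Here the deconvolution takes place in a growing dimension, indexed by scales.

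### 2.2. Construction

Let $m$ be a large divisor of $n$, and divide $\mathbf X$ into $n/m$ consecutive blocks of length $m$. The main case is $m=n$; smaller blocks are needed in Section 4. Set
$$L=L_m,\quad \eta=L^{-1/2},\quad d=\lceil L^2\rceil,\quad J=\lfloor L^{-6}\log m\rfloor,\quad \ell_j=\lceil\log m\rceil^{\,j}\ \ (1\le j\le J).$$
Both $2^J$ and $\ell_J$ are $m^{o(1)}$ as $m\to\infty$.

Let $\mathcal K$ consist of the $k\in\{0,\dots,n-1\}$ whose residue modulo $m$ is at most $m-\ell_J$. Then $N:=|\mathcal K|\ge n(1-\ell_J/m)$. For $k\in\mathcal K$, define
$$\mathbf U_k=\big(\ell_j^{-H}(X_{k+1}+\dots+X_{k+\ell_j})\big)_{j\le J}=\mathbf u_k+\sqrt\theta\,\mathbf G_k .$$
Here $\mathbf u_k$ is the contribution of the signal. The vector $\mathbf G_k$ is centred Gaussian, with a known correlation matrix $\Gamma$ that does not depend on $k$.

Let $\Lambda=\{\eta,2\eta,\dots\}\cap(0,L]$. For $\lambda\in\Lambda$, consider the even trigonometric polynomial $h_\lambda:\mathbb R^J\to[0,1]$ given by
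$$h_\lambda(\mathbf x)=\prod_{j=1}^J\Big(1-\sin^{2d}\frac{\pi x_j}{2\lambda}\Big)=\sum_\xi c_\xi e^{i\langle\xi,\mathbf x\rangle}.$$
For $0\le s\le\theta_1$, define the real statistic
$$\widehat Q_\lambda(s)=\sum_\xi c_\xi\,e^{s\langle\xi,\Gamma\xi\rangle/2}\,\widehat\phi(\xi),\qquad \widehat\phi(\xi)=\frac1N\sum_{k\in\mathcal K}e^{i\langle\xi,\mathbf U_k\rangle}.$$
With the convention $\inf\emptyset=\infty$, put
$$S_\lambda=\inf\{s\in[0,\theta_1]:\widehat Q_\lambda(s)\ge\eta/8\},\qquad \delta_\lambda=\frac{\lambda^2}{2(1-\eta)^2L}.$$
The estimator is
$$\widehat\theta^{+}=\min\Big\{\theta_1,\ \min_{\lambda\in\Lambda}(S_\lambda+\delta_\lambda)\Big\}.$$
It does not use $M$, and it is unchanged when the blocks are permuted.

### 2.3. Error bounds

**Theorem 2.1.** *There are $m_0=m_0(H,\theta_1)$ and $c_H>0$ such that the following holds. For every $m\ge m_0$, every multiple $n$ of $m$, every $\theta\in\Theta$ and every signal $f$,*
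$$\mathbb P_{\theta,f}\left[\theta\le\widehat\theta^{+}\le\theta+(1+7\eta)\frac{(v_{1/H}(f)+\eta)^2}{2L}\right]\ge1-n^{-c_H}.$$
*The value $v_{1/H}(f)=\infty$ is allowed.*

We use an elementary inequality. If $(A,A')$ is a centred Gaussian pair with common variance $v$ and covariance $c$, then $|c|\le v$, and so
$$\big|\mathbb Ee^{i(A-A')}-\mathbb Ee^{iA}\,\mathbb Ee^{-iA'}\big|=e^{-v}|e^c-1|\le|c|. \tag{2.1}$$

*Proof of Theorem 2.1.* All estimates below hold for large $m$, uniformly in $n$, $\theta$ and $f$. Write $Q_\lambda(s)=\mathbb E\widehat Q_\lambda(s)$. By the formula for the Gaussian characteristic function,
$$Q_\lambda(s)=\frac1N\sum_{k\in\mathcal K}\mathbb E\,h_\lambda\big(\mathbf u_k+\sqrt{\theta-s}\,\mathbf G_k\big),\qquad 0\le s\le\theta. \tag{2.2}$$

**Step 1: stochastic error.** For $j<j'$, put $r=\ell_j/\ell_{j'}$. Since $(1-r)^{2H}\ge1-2r$,
$$0\le\Gamma_{jj'}=\frac{r^{2H}+1-(1-r)^{2H}}{2r^H}\le r^H+r^{1-H}.$$
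The off-diagonal row sums of $\Gamma$ are thus at most $C(\log m)^{-\min\{H,1-H\}}$, which is smaller than $\eta$. Hence
$$(1-\eta)\,\mathrm{Id}\preceq\Gamma\preceq2\,\mathrm{Id}. \tag{2.3}$$

The absolute values of the Fourier coefficients of $\sin^{2d}$ sum to one, so $\sum_\xi|c_\xi|\le2^J$. Every frequency satisfies $|\xi_j|\le\pi d/\eta$. Therefore
$$\langle\xi,\Gamma\xi\rangle\le CJL^5\le C\frac{\log m}{L},\qquad \sum_\xi|c_\xi|e^{\theta_1\langle\xi,\Gamma\xi\rangle/2}\le m^{o(1)}. \tag{2.4}$$

We can write $\langle\xi,\mathbf G_k\rangle=\sum_{l\le\ell_J}a_lZ_{k+l}$, where $\sum_l|a_l|\le\ell_J\|\xi\|_1\le m^{o(1)}$. Fractional Gaussian noise satisfies
$$D_n:=\sum_{k,k'\le n}|\mathrm{Cov}(Z_k,Z_{k'})|\le Cn^{\max\{1,2H\}}.$$
By (2.1),
$$\mathbb E|\widehat\phi(\xi)-\mathbb E\widehat\phi(\xi)|^2\le\theta_1\Big(\sum_l|a_l|\Big)^2\frac{D_n}{N^2}\le m^{o(1)}n^{-\min\{1,\,2-2H\}}.$$
Put $c_H=\frac12\min\{\frac12,1-H\}$. The last display, (2.4), the bound $|\Lambda|\le L^{3/2}$ and Markov's inequality show that, with probability at least $1-n^{-c_H}$,
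$$\max_{\lambda\in\Lambda}\ \sup_{0\le s\le\theta_1}|\widehat Q_\lambda(s)-Q_\lambda(s)|\le\eta/16. \tag{2.5}$$

**Step 2: too little noise is removed.** We claim that
$$Q_\lambda(s)<\eta/16\qquad\text{whenever }0\le s\le\theta-\delta_\lambda. \tag{2.6}$$
Let $\tau^2=(1-\eta)\delta_\lambda$, so that $\lambda^2/(2\tau^2)=L-\sqrt L$. By (2.3), $\sqrt{\theta-s}\,\mathbf G_k$ has the law of $\tau(\zeta_1,\dots,\zeta_J)$ plus an independent Gaussian vector, where the $\zeta_j$ are i.i.d. standard normal.

For every real $x$, the interval $[x-\lambda,x+\lambda]$ is a full period of $w\mapsto\sin^{2d}(\pi w/(2\lambda))$. The mean of this function over a period is $4^{-d}\binom{2d}{d}\ge1/(2d+1)$. Bounding the density of $x+\tau\zeta_j$ from below on that interval gives
$$\mathbb E\sin^{2d}\frac{\pi(x+\tau\zeta_j)}{2\lambda}\ \ge\ \frac{e^{-\lambda^2/(2\tau^2)}}{\sqrt{2\pi}\,\tau}\cdot\frac{2\lambda}{2d+1}\ \ge\ \frac{e^{\sqrt L}}{(2d+1)\log m}.$$
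Conditionally on the independent Gaussian vector, the expectation in (2.2) factorizes over $j$. Thus
$$Q_\lambda(s)\le\exp\Big(-\frac{Je^{\sqrt L}}{(2d+1)\log m}\Big)\le\exp\Big(-\frac{e^{\sqrt L}}{CL^8}\Big),$$
which proves (2.6).

**Step 3: all the noise is removed.** Write $v=v_{1/H}(f)$. We claim that
$$Q_\lambda(\theta)\ge\eta/4\qquad\text{whenever }(1-\eta)\lambda\ge(1+\eta)v. \tag{2.7}$$
Call $k\in\mathcal K$ *bad* if $\|\mathbf u_k\|_\infty>(1-\eta)\lambda$. For each bad $k$ there is a lag $\ell(k)\in\{\ell_1,\dots,\ell_J\}$ with
$$\frac{\ell(k)}n\le\left(\frac{|f((k+\ell(k))/n)-f(k/n)|}{(1-\eta)\lambda}\right)^{1/H}.$$
Let $k_1$ be the first bad index, and let $k_{l+1}$ be the first bad index that is at least $k_l+\ell(k_l)$. The intervals $[k_l,k_l+\ell(k_l))$ are disjoint and cover all bad indices. The number of bad indices is therefore at most
$$\sum_l\ell(k_l)\le n\Big(\frac{v}{(1-\eta)\lambda}\Big)^{1/H}\le\frac n{1+\eta}.$$
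Since $\ell_J/m=o(\eta)$, at least $\eta N/2$ indices of $\mathcal K$ are not bad. For such an index and every $j$,
$$\sin^{2d}\frac{\pi u_{k,j}}{2\lambda}\le\cos^{2d}\frac{\pi\eta}2\le e^{-d\pi^2\eta^2/4}\le(\log m)^{-2}.$$
Hence $h_\lambda(\mathbf u_k)\ge1-J(\log m)^{-2}\ge1/2$, and (2.7) follows from (2.2).

**Step 4: conclusion.** Assume (2.5). By (2.6), $S_\lambda\ge\theta-\delta_\lambda$ for every $\lambda\in\Lambda$, so $\widehat\theta^+\ge\theta$.

If $v>L/2$, the asserted upper bound exceeds $\theta_1$ and holds trivially. Otherwise, let $\lambda$ be the least positive multiple of $\eta$ satisfying the condition in (2.7). Then $\lambda\le\frac{1+\eta}{1-\eta}(v+\eta)\le L$. By (2.5) and (2.7), $S_\lambda\le\theta$. Consequently,
$$\widehat\theta^+-\theta\le\delta_\lambda\le\frac{(1+\eta)^2}{(1-\eta)^4}\cdot\frac{(v+\eta)^2}{2L}\le(1+7\eta)\frac{(v+\eta)^2}{2L}.\qquad\square$$

When $M$ is known, we can centre the estimator.

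**Corollary 2.2.** *In the setting of Theorem 2.1, let $\Delta=(1+7\eta)(M+\eta)^2/(4L)$, and let $\widehat\theta$ be the point of $\Theta$ nearest to $\widehat\theta^+-\Delta$. Then*
$$\sup_{\theta\in\Theta,\ f\in\mathcal F_{1/H}(M)}\mathbb E_{\theta,f}|\widehat\theta-\theta|\le\Delta+\theta_1n^{-c_H}.$$

*Proof.* The error is at most $\Delta$ on the event in Theorem 2.1, and at most $\theta_1$ elsewhere. $\square$

## 3. The minimax risk at the critical exponent

We now show that Corollary 2.2 is asymptotically optimal, including its constant. The high-frequency results of [8] concern a fixed signal, so we also prove a lower bound in which the signal cannot change with $n$.

**Theorem 3.1.** *Let $H\in(0,1)$.*

*(a) For each $M_0>0$, uniformly in $M\ge M_0$ as $n\to\infty$,*
$$R_n(1/H,M)=(1+o(1))\min\Big\{\frac{M^2}{4\log\log n},\ \frac{\theta_1-\theta_0}2\Big\}.$$

*(b) For every $M>0$ and every sequence of estimators $\widehat\theta_n$,*
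$$\sup_{\theta\in\Theta,\ f\in\mathcal F_{1/H}(M)\cap C[0,1]}\ \limsup_{n\to\infty}\ (\log\log n)\,\mathbb E_{\theta,f}|\widehat\theta_n-\theta|\ \ge\ \frac{M^2}4 .$$

By (a), uniformly consistent estimation over $\mathcal F_{1/H}(M_n)$ is possible exactly when $M_n^2=o(\log\log n)$.

### 3.1. Two auxiliary estimates

The first is a version of Le Cam's method with two priors.

**Lemma 3.2.** *Let $\theta,\theta'\in\Theta$, and let $g,g'$ be random signals independent of $B$. Suppose that the laws of an estimator under $(\theta,g)$ and $(\theta',g')$ are within total variation distance $\beta$. Then its maximal risk over $\Theta\times\mathcal F_p(M)$ is at least*
$$\tfrac12|\theta-\theta'|\big(1-\beta-\mathbb P[v_p(g)>M]-\mathbb P[v_p(g')>M]\big).$$

The second controls the variation of the sampled noise. For $\lambda\ge0$, define the excess variation
$$\mathcal E_\lambda(g)=\sup\Big(\sum_i\big(|g(t_i)-g(t_{i-1})|-\lambda(t_i-t_{i-1})^H\big)_+^{1/H}\Big)^H,$$
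again over all partitions of $[0,1]$. Minkowski's inequality gives
$$v_{1/H}(g)\le\lambda+\mathcal E_\lambda(g). \tag{3.1}$$

**Lemma 3.3.** *If $g=I_ng$, the suprema defining $v_p(g)$ and $\mathcal E_\lambda(g)$ may be restricted to partitions by grid points. Moreover, there is $\mu=\mu(H)>0$ such that, with $\kappa_n=\mu+\sqrt{2L_n}$ and for all $n\ge1$,*
$$\mathbb E\,\mathcal E_{\kappa_n}(I_nB)^{1/H}\le CL_n^{-1/(2H)}, \tag{3.2}$$
$$\mathbb E\,v_p(I_nB)^p\le Cn^{1-Hp}\qquad(1\le p<1/H). \tag{3.3}$$

Its proof separates ordinary from exceptional intervals, as in [16] and [12].

### 3.2. Proof of Theorem 3.1

*Part (a).* For the upper bound, take the better of two estimators: that of Corollary 2.2 with $m=n$, and the midpoint of $\Theta$.

For the lower bound, let $B'$ be an independent copy of $B$, and set
$$\delta=\min\{M^2/(\kappa_n+1)^2,\ \theta_1-\theta_0\},\qquad g=\sqrt\delta\,I_nB'.$$
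The data have the same law under $(\theta_0,g)$ and $(\theta_0+\delta,0)$. By (3.1) and (3.2),
$$\mathbb P[v_{1/H}(g)>M]\le\mathbb P[\mathcal E_{\kappa_n}(I_nB')>1]\to0 .$$
Lemma 3.2 gives $R_n(1/H,M)\ge(1-o(1))\delta/2$. Since $(\kappa_n+1)^2\sim2\log\log n$, this is the claimed bound.

*Part (b).* We superpose the preceding signals along a sparse sequence of sample sizes. Fix $0<\gamma<M/2$, and put $M'=M-2\gamma$ and $\delta_n=(M'/\kappa_n)^2$. The function $\sqrt{\delta_n}I_nB'$ is Lipschitz. Its supremum norm tends to zero in probability, and by (3.2) so does its excess variation $\mathcal E_{M'}$.

Let $B^{(1)},B^{(2)},\dots$ be independent copies of $B$, and let $a_0=1$. Given $a_{i-1}$, choose first $n_i>n_{i-1}$ large and then $0<a_i\le a_{i-1}/2$ small. We can do this so that $g_i=\sqrt{\delta_{n_i}}I_{n_i}B^{(i)}$ satisfies, on an event $A_i$ of probability at least $1-2^{-i}$,
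$$\mathcal E_{M'}(g_i)\le\gamma2^{-i},\qquad 2\|g_i\|_\infty\le\gamma2^{-i}a_{i-1}^H,\qquad \sup_{0<t-s\le a_i}\frac{|g_i(t)-g_i(s)|}{(t-s)^H}\le\gamma2^{-i}.$$
We take $A_i$ to be the event defined by these three inequalities. With independent fair coins $\varepsilon_i\in\{0,1\}$, set
$$F=\sum_{i\ge1}\varepsilon_i\mathbf 1_{A_i}g_i .$$
The series converges uniformly, so $F$ is continuous.

Suppose $a_i<t-s\le a_{i-1}$. The third condition controls the summands of index smaller than $i$, and the second controls those of larger index. Hence
$$|F(t)-F(s)|\le(M'+\gamma)(t-s)^H+\mathbf 1_{A_i}\big(|g_i(t)-g_i(s)|-M'(t-s)^H\big)_+ .$$
Minkowski's inequality now yields $v_{1/H}(F)\le M'+\gamma+\sum_i\gamma2^{-i}=M$.

Let $\vartheta$ be uniform on $\Theta$ and independent of everything else. Define
$$\rho_i(\theta,f)=\mathbb E_{\theta,f}\min\{1,|\widehat\theta_{n_i}-\theta|/\delta_{n_i}\}.$$
Replacing $\mathbf 1_{A_i}$ by $1$ in the $i$-th summand of $F$ changes $\mathbb E\rho_i(\vartheta,F)$ by at most $2^{-i}$. After this replacement, the data at sample size $n_i$ have the same law given $(\vartheta,\varepsilon_i)=(s,1)$ and given $(\vartheta,\varepsilon_i)=(s+\delta_{n_i},0)$. The two corresponding truncated losses always add up to at least one. Integrating over $s\in[\theta_0,\theta_1-\delta_{n_i}]$, we obtain
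$$\mathbb E\rho_i(\vartheta,F)\ge\frac12\Big(1-\frac{\delta_{n_i}}{\theta_1-\theta_0}\Big)-2^{-i}.$$
Since $\rho_i\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_i\rho_i(\vartheta,F)\ge1/2$. Some realization $(\theta,f)$ therefore satisfies $\limsup_i\rho_i(\theta,f)\ge1/2$. Finally, $\delta_n\log\log n\to M'^2/2$, and $\gamma$ can be arbitrarily small. $\square$

**Remark 3.4.** The estimator $\widehat\theta^+$ is an upper confidence bound valid for all signals, an instance of the one-sided inference of Donoho [7]. Its overshoot is also optimal. Suppose that $\widetilde\theta\ge\theta$ with probability tending to one, uniformly in $\theta$, when $f=0$, and fix $M>0$. By the equality of laws in part (a), there are $f_n\in\mathcal F_{1/H}(M)$ such that, under $(\theta_0,f_n)$ and with probability tending to one,
$$\widetilde\theta\ge\theta_0+(1-o(1))\frac{M^2}{2\log\log n}.$$

## 4. Order-statistic estimators

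Let $m$ divide $n$. Call an estimator *$m$-symmetric* if it depends on $\mathbf X$ only through the unordered collection of its $n/m$ consecutive blocks of length $m$. The $1$-symmetric estimators are exactly the functions of the order statistics, and they include all the estimators of [8]. For $H=1/2$, let $R_{n,m}(M)$ be the minimax risk over $\Theta\times\mathcal F_2(M)$ among $m$-symmetric estimators.

**Theorem 4.1.** *Let $H=1/2$ and fix $M>0$.*

*(a) There is $c=c(M,\Theta)>0$ such that $R_{n,m}(M)\ge c/L_m$ whenever $m$ divides $n$. In particular, no function of the order statistics is uniformly consistent over $\Theta\times\mathcal F_2(M)$.*

*(b) As $m\to\infty$, uniformly over the multiples $n$ of $m$,*
$$R_{n,m}(M)\sim\frac{M^2}{4\log\log m}.$$

The proof cuts a Brownian path into pieces and reorders them to reduce its variation. We use the classical rule of always taking a step towards zero.

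**Lemma 4.2.** *Any real numbers $a_1,\dots,a_q$ can be ordered so that their sequence of partial sums, started at $0$, has $2$-variation at most*
$$2\Big(\sum_ba_b^2\Big)^{1/2}+\Big|\sum_ba_b\Big|.$$

*Proof of Theorem 4.1.* The estimator of Corollary 2.2 is $m$-symmetric, and $n^{-c_H}\le m^{-c_H}=o(1/L_m)$. This gives the upper bound in (b).

For the lower bounds, put $q=n/m$. Let $P_1,\dots,P_q$ be independent copies of $I_mB$, independent of the noise, and let $a_b=P_b(1)$. Order the pieces as in Lemma 4.2 and concatenate them into a continuous path $P$ on $[0,q]$. For $0<\delta\le\theta_1-\theta_0$, take the signal
$$g(t)=\sqrt{\delta/q}\,P(qt).$$

Without the reordering, the rescaled increments of $g$ would be i.i.d. $N(0,\delta)$. The ordering depends only on the pieces, while the noise blocks are i.i.d. and independent of the pieces. The unordered collection of blocks of $\mathbf X$ therefore has the same law under $(\theta_0,g)$ and $(\theta_0+\delta,0)$.

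It remains to bound $v_2(g)$. Write $P=P'+P''$, where $P'$ interpolates $P$ linearly at the integers. Then $P''$ is the concatenation of the bridges $\widetilde P_b(t)=P_b(t)-ta_b$. The variation $v_2(P')$ is bounded by Lemma 4.2 and the first assertion of Lemma 3.3.

Consider a partition for $P''$. The intervals contained in piece $b$ contribute at most $v_2(\widetilde P_b)^2$. An interval that starts in piece $b$ and ends in a different piece $b'$ contributes at most $2\|\widetilde P_b\|_\infty^2+2\|\widetilde P_{b'}\|_\infty^2$. Each piece occurs at most once in each of these two roles. Thus
$$v_2(P'')^2\le\sum_b\big(v_2(\widetilde P_b)^2+4\|\widetilde P_b\|_\infty^2\big).$$
By (3.1), $v_2(\widetilde P_b)\le\kappa_m+\mathcal E_{\kappa_m}(P_b)+|a_b|$. Also $\|\widetilde P_b\|_\infty\le2\|P_b\|_\infty$. Minkowski's inequality gives $v_2(g)\le\sqrt\delta\,(\kappa_m+T)$, where
$$T=\Big(\frac1q\sum_b\mathcal E_{\kappa_m}(P_b)^2\Big)^{1/2}+7\Big(\frac1q\sum_b\|P_b\|_\infty^2\Big)^{1/2}+\frac1{\sqrt q}\Big|\sum_ba_b\Big| .$$
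By (3.2), $\mathbb ET^2\le C_0$ for an absolute constant $C_0$.

For $z>0$, choose $\delta=\min\{M^2/(\kappa_m+z)^2,\ \theta_1-\theta_0\}$. Lemma 3.2 with $\beta=0$ yields
$$R_{n,m}(M)\ge\frac\delta2\Big(1-\frac{C_0}{z^2}\Big).$$
Taking $z=\sqrt{2C_0}$ proves (a). Taking $z=\sqrt{\kappa_m}$ completes the proof of (b). $\square$

For $H\ne1/2$ the noise is not exchangeable, and this argument does not apply. The following weaker statement holds for all $H$.

**Proposition 4.3.** *Let $H\in(0,1)$ and $M>0$. Suppose that $\widehat\theta_n$ converges in probability to the marginal variance whenever it is applied to a centred, non-degenerate stationary Gaussian sequence whose correlations tend to zero. Then its maximal risk over $\Theta\times\mathcal F_{1/H}(M)$ has a positive lower limit.*

*Proof.* Let $\zeta_0,\zeta_1,\dots$ be i.i.d. standard normal and independent of $B$. Let $g$ be piecewise linear with $g(k/n)=\tau n^{-H}(\zeta_k-\zeta_0)$. Then
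$$v_{1/H}(g)\le2\tau\Big(\frac1n\sum_{k=0}^n|\zeta_k|^{1/H}\Big)^H .$$
For a small fixed $\tau>0$, this is at most $M$ with probability tending to one. The data $X_k=\sqrt\theta Z_k+\tau(\zeta_k-\zeta_{k-1})$ form a stationary Gaussian sequence with vanishing correlations. Hence $\widehat\theta_n\to\theta+2\tau^2$ in probability, and the lower limit is at least $2\tau^2$. $\square$

The squares of the weighted and MAD estimators of [8] satisfy the hypothesis of Proposition 4.3. This follows from [8, Cors. 2.8 and 3.10] with zero signal, under the conditions on the weights imposed there.

## 5. Non-critical exponents

**Theorem 5.1.** *Fix $H\in(0,1)$, $p\ge1$ and $M>0$. If $p<1/H$, then, as $n\to\infty$,*
$$R_n(p,M)\asymp n^{-1/2}+r_n,\qquad r_n=\begin{cases}n^{Hp-1}(\log n)^{p/2-1},&p\le2,\\[2pt] n^{2H-2/p},&p\ge2.\end{cases}$$
*If $p>1/H$, then $\inf_nR_n(p,M)>0$.*

For $H=1/2$ and $p<2$, this is the rate that Jacod and Reiss [9] found for Lévy signals. We adapt their estimator and their one-dimensional construction. To handle the dependence of the noise, we apply that construction to wavelet coefficients across scales.

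**Remark 5.2.** For $p<1/H$, the upper bound uses only the uniform partition. The rate is therefore unchanged for the larger class defined by $\sum_k|f(k/n)-f((k-1)/n)|^p\le M^p$, which corresponds to the assumption in [8].

Independence of the signal and the noise cannot be dropped. The signal $cn^{H-1/p}I_nB$ changes $\sigma$ into $\sigma+cn^{H-1/p}$, while by (3.3) its expected $p$-variation is at most $Cc$.

### 5.1. The upper bound

Let $p<1/H$, $\bar p=\min\{p,2\}$ and $\epsilon=n^{H-1/p}$, so that $r_n=\epsilon^{\bar p}(\log n)^{\bar p/2-1}$. The sequence $Z_{k+1}-Z_k$ has variance $w=4-2^{2H}>0$. Its covariance at lag $h$ is $O(h^{2H-4})$, and hence absolutely summable.

For $t\ge1$, put
$$\widehat\varphi=\frac1{n-1}\sum_{k=1}^{n-1}\cos\big(t(X_{k+1}-X_k)\big),\qquad A=e^{\theta wt^2/2}\,\widehat\varphi .$$
Let $\widehat\theta$ be the point of $\Theta$ nearest to $-2\log\widehat\varphi/(wt^2)$, with $\widehat\theta=\theta_1$ if $\widehat\varphi\le0$.

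We have $1-\cos x\le|x|^{\bar p}$ and $n^{-1}\sum_k|y_k|^{\bar p}\le(M\epsilon)^{\bar p}$. Together with (2.1), these give
$$0\le1-\mathbb EA\le C(t\epsilon)^{\bar p},\qquad \mathbb E|A-\mathbb EA|\le Cte^{\theta_1wt^2/2}n^{-1/2}.$$
On the event $|A-1|\le1/2$, the error is at most $4|A-1|/(wt^2)$. When $t\epsilon$ is small enough, the complementary event has probability at most $4\,\mathbb E|A-\mathbb EA|$. In that case
$$\mathbb E|\widehat\theta-\theta|\le Ct^{\bar p-2}\epsilon^{\bar p}+Cte^{\theta_1wt^2/2}n^{-1/2}.$$
If $\epsilon^{\bar p}\le n^{-1/2}$, take $t=1$. Otherwise $\epsilon^{\bar p}=n^{a-1/2}$ for a fixed $a>0$, and we take $t^2=a\log n/(\theta_1w)$. In both cases $t\epsilon\to0$ and the risk is $O(n^{-1/2}+r_n)$.

### 5.2. The lower bounds

Three of the bounds follow directly from Lemma 3.2.

- With $f=0$, the Kullback–Leibler divergence between the laws at $\theta_0$ and $\theta_0+\delta$ is at most $Cn\delta^2$. Pinsker's inequality gives the term $n^{-1/2}$.
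- If $2\le p<1/H$, compare $(\theta_0,\sqrt\delta I_nB')$ with $(\theta_0+\delta,0)$, where $\delta$ is a small multiple of $r_n$. The laws agree, and (3.3) controls the variation.
- If $p>1/H$, then $v_p(B')<\infty$ almost surely, by Hölder continuity. Compare $(\theta_0,\sqrt\delta B')$ with $(\theta_0+\delta,0)$ for a small fixed $\delta$.

There remains the case $1\le p<\min\{2,1/H\}$. The next lemma is a form of the construction in [9, §4.1].

**Lemma 5.3.** *Let $1\le p\le2$, $T\ge1$ and $0<\delta\le1$. There are symmetric probability laws $\pi,\pi'$, with $p$-th absolute moments at most $C\delta T^{2-p}$, such that*
$$d_{\mathrm{TV}}\big(\pi*N(0,\theta_0),\ \pi'*N(0,\theta_0+\delta)\big)\le Ce^{-\theta_0T^2/3}.$$

We also use the wavelet expansion of Meyer, Sellan and Taqqu [14]; see also [3]. It provides a real Schwartz function $\psi$, depending on $H$, such that $B$ can be represented as
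$$B_t=\sum_{j,k\in\mathbb Z}\xi_{jk}\,e_{jk}(t),\qquad e_{jk}(t)=2^{-jH}\big(\psi(2^jt-k)-\psi(-k)\big).$$
The $\xi_{jk}$ are i.i.d. standard normal, and the series converges in $L^2$ for each $t$.

**Step 1: truncation.** Let $j_*$ be the least integer with $2^{j_*H}\ge n$, and let
$$\mathcal I=\{(j,k):0\le j\le j_*,\ |k|\le2^{j+1}\}.$$
Then $|\mathcal I|\le Cn^{1/H}$. Denote by $B^\circ$ the part of the series with $(j,k)\notin\mathcal I$.

The variance of an increment of $B^\circ$ over one grid step is at most
$$Cn^{-2}\sum_{j<0}2^{2j(1-H)}+C\sum_{j>j_*}2^{-2jH}+Cn^{-2}\sum_{j\ge0}2^{2j}\sum_{|k|>2^{j+1}}|k|^{-4}\ \le\ Cn^{-2}.$$
The first two terms use the boundedness of $\sum_k\psi'(x-k)^2$ and $\sum_k\psi(x-k)^2$. The third uses $|2^jt-k|\ge|k|/2$ for $t\in[0,1]$, together with the decay of $\psi'$. It follows that $\mathbb E\,v_p(I_nB^\circ)\le\mathbb E\,v_1(I_nB^\circ)\le C$.

**Step 2: the two signals.** Apply Lemma 5.3 with $T^2=6\log n/(H\theta_0)$ and $\delta=cr_n$, where $c\in(0,1)$ will be chosen small. Take independent variables $\zeta_{jk}\sim\pi$ and $\zeta'_{jk}\sim\pi'$, and an independent copy $\widetilde B^\circ$ of $B^\circ$. Set
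$$g=I_n\Big(\sum_{\mathcal I}\zeta_{jk}e_{jk}+\sqrt\delta\,\widetilde B^\circ\Big),\qquad g'=I_n\Big(\sum_{\mathcal I}\zeta'_{jk}e_{jk}\Big).$$
Under both $(\theta_0,g)$ and $(\theta_0+\delta,g')$, the data are samples of $\sum_{\mathcal I}\alpha_{jk}e_{jk}$ plus an independent copy of $\sqrt{\theta_0+\delta}\,B^\circ$. The $\alpha_{jk}$ are i.i.d., with one or the other of the two convolution laws in Lemma 5.3. The total variation distance between the laws of the data is therefore at most $C|\mathcal I|n^{-2/H}$, which tends to zero.

**Step 3: their variation.** Put $\varrho=\delta T^{2-p}$ and $Y_j(t)=\sum_{|k|\le2^{j+1}}\zeta_{jk}\psi(2^jt-k)$. For any partition $(t_i)$, consider the matrix with entries
$$\psi(2^jt_i-k)-\psi(2^jt_{i-1}-k).$$
Its absolute row sums are at most $2\sup_x\sum_k|\psi(x-k)|$, and its absolute column sums are at most $\|\psi'\|_{L^1}$. By the Schur test, $v_p(Y_j)^p\le C\sum_k|\zeta_{jk}|^p$. Hence $\mathbb E\,v_p(I_nY_j)^p\le C2^j\varrho$.

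On the other hand, $v_p(I_nY_j)^p\le2^p\sum_{i=0}^n|Y_j(i/n)|^p$. Minkowski's inequality gives $\mathbb E|Y_j(t)|^p\le C\varrho$, so also $\mathbb E\,v_p(I_nY_j)^p\le Cn\varrho$.

Since $0<H<1/p$, summing over the levels gives
$$\mathbb E\,v_p(g)\le C\varrho^{1/p}\sum_{j\ge0}2^{-jH}\min\{2^j,n\}^{1/p}+C\sqrt\delta\ \le\ C\varrho^{1/p}n^{1/p-H}+o(1)\ \le\ Cc^{1/p}+o(1).$$
The same estimate holds for $g'$. For small $c$ and large $n$, each signal lies outside $\mathcal F_p(M)$ with probability at most $1/8$. Lemma 3.2 then gives $R_n(p,M)\ge cr_n/4$, which completes the proof of Theorem 5.1. $\square$

## 6. Conclusion

For fractional Brownian noise with known $H$ and an independent signal of bounded $p$-variation, the scale can be estimated uniformly consistently exactly when $p\le1/H$. At the endpoint, the optimal risk for $\sigma^2$ is asymptotic to $M^2/(4\log\log n)$. For Brownian noise, sorting destroys consistency there, and the order must be kept within blocks of unbounded length.

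The estimator of Section 2 serves to identify this limit, and its guarantees require extremely large samples. For $H\ne1/2$, we have excluded only the estimators described in Proposition 4.3. Whether all functions of the order statistics fail in that case remains open.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 3.2.* Let $D=|\theta-\theta'|$. The losses $\min\{|\widehat\theta-\theta|,D\}$ and $\min\{|\widehat\theta-\theta'|,D\}$ take values in $[0,D]$, and their sum is at least $D$. Their expectations under $(\theta,g)$ and $(\theta',g')$, respectively, therefore add up to at least $D(1-\beta)$. Conditioning on the signal bounds the first expectation by the maximal risk plus $D\,\mathbb P[v_p(g)>M]$. The second is bounded in the same way. $\square$

*Proof of Lemma 3.3.* Let $g=I_ng$ and fix a partition. Allow each of its interior points to move within a closed grid cell containing it, preserving their weak order. The admissible configurations form a polytope. Its vertices have all their coordinates on the grid, since a group of equal coordinates inside a cell can be moved in both directions.

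On this polytope, $|g(t_i)-g(t_{i-1})|$ and $-(t_i-t_{i-1})^H$ are convex. The sums defining $v_p(g)$ and $\mathcal E_\lambda(g)$ are therefore convex, and they attain their maxima at vertices. This proves the first assertion.

Next, let
$$W=\sup_{0\le s\le1,\ 1\le u\le2}u^{-H}|B_{s+u}-B_s|,\qquad\mu=\mathbb EW.$$
The variable $W$ is the supremum of an almost surely bounded centred Gaussian family with unit variances. The Borell–TIS inequality [1, Thm. 2.1.1] gives $\mu<\infty$ and $\mathbb P[W>\mu+x]\le e^{-x^2/2}$ for $x\ge0$. With $a=\sqrt{2L_n}$ and $p=1/H$,
$$\mathbb E(W-\kappa_n)_+^p\le e^{-a^2/2}\int_0^\infty px^{p-1}e^{-ax}\,dx\le\frac{CL_n^{-p/2}}{\log(n\vee16)}. \tag{A.1}$$

For integers $0\le j\le\log_2n$ and $0\le r<n2^{-j}$, let $W_{j,r}$ be the supremum of $u^{-H}|B_{s+u}-B_s|$ over $ns\in[r2^j,(r+1)2^j]$ and $nu\in[2^j,2^{j+1}]$. By self-similarity and stationarity of increments, $W_{j,r}$ has the law of $W$.

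Assign to a grid interval $[k/n,k'/n]$ the pair $(j,r)$ with $2^j\le k'-k<2^{j+1}$ and $r2^j\le k<(r+1)2^j$. Distinct intervals of a partition receive distinct pairs. Therefore, for any $p\ge1$,
$$\mathcal E_{\kappa_n}(I_nB)^{1/H}\le\sum_{j,r}\frac{2^{j+1}}n(W_{j,r}-\kappa_n)_+^{1/H},\qquad v_p(I_nB)^p\le\sum_{j,r}\Big(\frac{2^{j+1}}n\Big)^{Hp}W_{j,r}^p .$$
For each $j$ there are at most $2n2^{-j}$ values of $r$. Taking expectations in the first inequality and using (A.1) gives (3.2). For $Hp<1$, the second inequality gives (3.3) after summing a geometric series. $\square$

*Proof of Lemma 4.2.* Subtracting the mean from the $a_b$ does not increase $\sum_ba_b^2$. It changes the partial sums by a monotone sequence whose $2$-variation is $|\sum_ba_b|$. We may thus assume $\sum_ba_b=0$.

If the current partial sum is at most zero, choose an unused nonnegative term. Otherwise, choose an unused negative term. This is always possible, because the unused terms add up to the negative of the current sum. Let $s$ be the resulting sequence of partial sums.

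The positive part $s^+$ consists of excursions away from zero. Each rises in one step to a height $h$, which is at most the term used in that step, and then decreases monotonically to zero. The negative part $s^-$ has the same structure. Distinct excursions begin with distinct terms.

Since $(x-y)^2\le x^2+y^2$ for $x,y\ge0$, inserting the zeros of $s^\pm$ into a partition does not decrease its sum of squared increments. Within an excursion of height $h$, that sum is at most $2h^2$. Hence $v_2(s^+)^2+v_2(s^-)^2\le2\sum_ba_b^2$, and
$$v_2(s)\le v_2(s^+)+v_2(s^-)\le2\Big(\sum_ba_b^2\Big)^{1/2}.\qquad\square$$

*Proof of Lemma 5.3.* Let $\chi$ be a smooth, even, compactly supported function equal to one on $[-1,1]$. Let $\nu$ be the real even Schwartz function with Fourier transform $-t^2\chi(t)/2$. Then $\int\nu=0$, so
$$\int(1-\cos tx)\,\nu(x)\,dx=t^2/2,\qquad|t|\le1 .$$
Let $\pi$ and $\pi'$ be the symmetric compound Poisson laws with characteristic functions
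$$\exp\Big(-\delta T^2\int\big(1-\cos(tx/T)\big)\,\nu^{\pm}(x)\,dx\Big),$$
using the positive part $\nu^+$ for $\pi$ and the negative part $\nu^-$ for $\pi'$.

For independent random signs and $p\le2$, we have $\mathbb E|\sum_i\pm x_i|^p\le(\sum_ix_i^2)^{p/2}\le\sum_i|x_i|^p$. Conditioning on the number and absolute sizes of the jumps thus bounds the $p$-th moments of $\pi$ and $\pi'$ by $\delta T^{2-p}\int|x|^p|\nu(x)|\,dx$. With $p=2$, the same bound shows that both convolutions in the statement have variance at most $C$.

The characteristic functions of these convolutions agree on $[-T,T]$, and both are bounded by $e^{-\theta_0t^2/2}$. By Fourier inversion, their densities differ everywhere by at most $Ce^{-\theta_0T^2/2}$. For any $K>0$, integrate this bound over $[-K,K]$ and apply Chebyshev's inequality outside. The total variation distance is then at most $CKe^{-\theta_0T^2/2}+CK^{-2}$. The choice $K=e^{\theta_0T^2/6}$ proves the lemma. $\square$

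## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] Y. Aït-Sahalia and J. Jacod. Volatility estimators for discretely sampled Lévy processes. *Ann. Statist.* 35, 2007.

[3] A. Ayache and M. S. Taqqu. Rate optimality of wavelet series approximations of fractional Brownian motion. *J. Fourier Anal. Appl.* 9, 2003.

[4] C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 2005.

[5] L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49, 2021.

[6] J. M. Corcuera, D. Nualart and J. H. C. Woerner. Power variation of some integral fractional processes. *Bernoulli* 12, 2006.

[7] D. L. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.

[8] J. I. González Cázares and A. Jaramillo Gil. Robust scale estimation in additive noise via weighted order statistics. arXiv:2608.22165, 2026.

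[9] J. Jacod and M. Reiss. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144, 2014.

[10] T. Kawada and N. Kôno. On the variation of Gaussian processes. In *Proc. Second Japan–USSR Symposium on Probability Theory*, Lecture Notes in Math. 330. Springer, 1973.

[11] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

[12] A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. *Ann. Inst. Henri Poincaré Probab. Stat.* 51, 2015.

[13] C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6, 2002.

[14] Y. Meyer, F. Sellan and M. S. Taqqu. Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion. *J. Fourier Anal. Appl.* 5, 1999.

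[15] J. Qian. The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.* 26, 1370–1383, 1998.

[16] S. J. Taylor. Exact asymptotic estimates of Brownian path variation. *Duke Math. J.* 39, 1972.
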